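# How Much Graph Structure Provably Helps Classification: Exact Worst-Case Accuracy under Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Homophily says that nodes of the same class are more likely to be linked. How much accuracy does this assumption alone guarantee? We consider two classes and independent edges whose unknown probabilities are at least $p$ within classes and at most $q$ across them. Each node also carries a score whose unknown law is at least as reliable as a given reference. At large degree and any fixed signal-to-noise ratio, we determine the best worst-case accuracy exactly: it equals the Bayes accuracy of the stochastic block model. Given any nontrivial node information, a linear-time algorithm attains this value at every node of every such instance. With no node information, a polynomial-time algorithm attains it up to a global sign, provided the signal per node is bounded and the degree is much larger than $\log^2 n$. At bounded degree the equality can fail, because more homophily can lower the optimal accuracy.

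## 1 Introduction

In transductive node classification, one observes a graph, node features and some labels, and predicts the other labels. The usual reason to expect help from the graph is homophily. Shahriari-Mehr et al. [1] asked when this help can be guaranteed without a generative model. They gave deterministic conditions for perfect recovery, which require the graph to be close to a union of cliques.

On much noisier graphs perfect recovery is impossible, and the quantity of interest is accuracy. Exact accuracies are known for the stochastic block model (SBM), where all within-class pairs are statistically identical. This leaves a basic question: *if homophily is all we know, how much does the graph help?*

The answer need not be the SBM value. Extra within-class edges can create sub-communities that are more visible than the classes. When chosen after the graph is drawn, monotone changes can even make recovery impossible [9]. Our contributions are as follows.

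- **The exact worst-case accuracy.** At large degree, the minimax accuracy over all homophilous edge probabilities is given by a scalar fixed point, and the SBM is least favorable (Cor. 5.3). This quantifies what each source of information adds to the other (Cor. 5.4).
- **One linear-time algorithm for all instances.** Any nontrivial node information suffices to attain this accuracy at every node (Thm. 5.1). Labels may be unbalanced, and hubs, cliques and sub-communities are unrestricted.
- **Optimal clustering from the graph alone.** Without labels or features, a sequence of semidefinite programs attains the SBM's Bayes accuracy, even when the hidden heterogeneity exceeds the signal by an arbitrary constant factor (Thm. 4.1).
- **Large degree is needed.** At bounded degree, the SBM is not always least favorable (Thm. 5.5).

**Paper roadmap.** Sec. 3 defines the model. Sec. 4 treats each source of information alone, and Sec. 5 treats them jointly. Proofs are in Apps. A–C.

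## 2 Related work

**Optimal accuracy in block models.** Following the predictions of [2], optimal errors for two symmetric classes were obtained at large degree in [3, 4], with side information in [5], and at bounded degree in [6, 7]. These works assume the exact model. Our fixed-point equation comes from this literature. The converse, Thm. 5.2, is a version of its lower bounds, proved here for completeness. Our contribution is to attain the same value without the model.

**Semirandom graph clustering.** Monotone adversaries for bisection go back to [8]. Moitra, Perry and Wein [9] showed that one who sees the sampled graph shifts the recovery threshold. Optimal error *exponents* against such adversaries are known as the signal-to-noise ratio diverges [10, 11]. Our adversary instead chooses probabilities, as in the nonhomogeneous model studied for exact recovery in [12]. To our knowledge, its exact effect on accuracy at finite signal-to-noise ratio was not known.

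**Robust clustering.** Hopkins et al. [13] attain the optimal SBM accuracy when a small fraction of the edges is corrupted arbitrarily, strengthening [14]. Our results are incomparable to theirs. Our changes are monotone and oblivious, but they are unlimited in Thm. 5.1 and may outweigh the signal in Thm. 4.1.

**Techniques.** Our message passing avoids blocks of nodes, in the spirit of sample splitting [6] and color-coded self-avoiding walks [15]. Removing edges as directed by a semidefinite solution is an idea of [16]. The converse uses the cavity method and pinning [17].

## 3 Problem setup: homophilous graphs and node scores

### 3.1 Instances and accuracy

There are $n$ nodes with arbitrary labels $\sigma\in\{\pm1\}^n$. We observe an adjacency matrix $A$ whose entries above the diagonal are independent with unknown means $P_{uv}$. We also observe scores $\ell_u\in[-\infty,\infty]$, independent of each other and of $A$.

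A *reference score* is a random variable $L\in(-\infty,\infty]$ with $\mathbb P(L\in-dx)=e^{-2x}\,\mathbb P(L\in dx)$ for $x>0$. Thus $L$ is half the log-likelihood ratio of a symmetric channel. Gaussian features give $L\sim N(\mu,\mu)$. Revealing each label with probability $\delta$ gives $L=\infty$ with probability $\delta$, and $L=0$ otherwise. Independent sources add.

**Definition 3.1 (Homophily).** Let $q<p$. An instance is *$(p,q,L)$-homophilous* if

- $P_{uv}\ge p$ when $\sigma_u=\sigma_v$, and $P_{uv}\le q$ when $\sigma_u\ne\sigma_v$;
- each $\sigma_u\ell_u$ stochastically dominates $L$.

The *reference SBM* has independent uniform labels and equality in all these conditions.

Algorithms know $(p,q,L)$. The *accuracy* of $\hat\sigma$ is the fraction of nodes with $\hat\sigma_u=\sigma_u$.

### 3.2 Graph parameters

Set
$$r=\frac{p+q}2,\qquad d=nr(1-r),\qquad \lambda=\beta^2=\frac{n(p-q)^2}{4r(1-r)},\quad\beta>0.$$
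For sparse graphs, $d$ is the reference degree. The signal-to-noise ratio is $\lambda$. Let $Y_{uv}=(A_{uv}-r)/\sqrt d$, with zero diagonal, and let $M=\mathbb EY$. For $u\neq v$,
$$\sigma_u\sigma_vM_{uv}=|M_{uv}|=\frac\beta n+\Delta_{uv},\quad \Delta_{uv}\ge0,\quad |Y_{uv}|\le\frac1{\sqrt d},\quad \Big|\operatorname{Var}Y_{uv}-\frac1n\Big|\le\frac{|M_{uv}|}{\sqrt d}.\tag{1}$$

For vectors we use the normalized product $\langle x,y\rangle=\frac1n\sum_ux_uy_u$ and its norm $\|x\|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the usual operator and Frobenius norms, and $|M|$ is the entrywise absolute value.

### 3.3 The scalar benchmark

Let $Z\sim N(0,1)$ be independent of $L$, with distribution function $\Phi$. Put $H_s=L+s+\sqrt sZ$ and
$$F(s)=\mathbb E\tanh H_s=\mathbb E\tanh^2H_s,\qquad \operatorname{acc}(s)=\tfrac12\big(1+\mathbb E|\tanh H_s|\big).$$
For $s>0$ we have $\operatorname{acc}(s)=\mathbb P(H_s>0)$. Let $s^\star$ be the largest solution of
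$$s=\lambda F(s).$$
By Lemma C.1, $s^\star>0$ exactly when $L\not\equiv0$ or $\lambda>1$.

## 4 Guarantees for the graph-only and node-information-only regimes

### 4.1 Classification from graph structure alone

When $L\equiv0$, the labels can be estimated only up to a global sign, and $\operatorname{acc}(s^\star)=\Phi(\sqrt{s^\star})$. Define the *strength* of an instance as $\max_u\sum_v|M_{uv}|$. The reference SBM has strength at most $\beta$.

**Theorem 4.1.** *For every $\lambda>1$, $\Gamma\ge\beta$ and $\varepsilon>0$, there are $d_0$ and a randomized polynomial-time algorithm with the following property. On every $(p,q,0)$-homophilous instance with ratio $\lambda$, strength at most $\Gamma$ and $d\ge d_0\log^2n$, with probability at least $1-\varepsilon$, its output or the negative of its output has accuracy at least $\Phi(\sqrt{s^\star})-\varepsilon$.*

Thm. 5.2 shows that this value is optimal, and that no positive advantage can be guaranteed when $\lambda\le1$. Since $\Gamma$ is arbitrary, $M$ may have a growing number of eigenvalues far above $\beta$, with localized eigenvectors.

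### 4.2 Classification from node information alone

Without the graph, the best worst-case accuracy is $\operatorname{acc}(0)$. By stochastic domination, the rule $\operatorname{sign}\ell_u$ with random tie-breaking attains it. This rule is Bayes optimal for the reference scores.

## 5 Classification from graph structure and node information jointly

### 5.1 Block-avoiding message passing

The algorithm has parameters $\kappa\in(0,1/2)$, an integer $T\geq1$ and $s_0>0$. Let $s_{t+1}=(1-\kappa)\lambda F(s_t)$. Split the nodes into $B=\lceil2T/\kappa\rceil$ nearly equal blocks $V_1,\dots,V_B$. For $I\subseteq[B]$, let $V(I)$ be the set of nodes outside the blocks indexed by $I$.

We compute a vector $x^{t,I}$ supported on $V(I)$ whenever $|I|=T-t$.

1. Set $s_0=(1-\kappa)\lambda F(0)$ and $x_u^{0,I}=\tanh\ell_u$.
2. For $u\in V_i$ with $i\notin I$, take $x=x^{t,I\cup\{i\}}$ and set
$$h_u=\frac{(Yx)_u}{\|x\|},\qquad x_u^{t+1,I}=\tanh\big(\ell_u+\sqrt{s_t}\,h_u\big),\tag{2}$$
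with $h_u=0$ if $x=0$.
3. Output $\hat\sigma=\operatorname{sign}x^{T,\emptyset}$.

The running time is linear in the number of nodes and edges.

### 5.2 Accuracy guarantee

**Theorem 5.1.** *Let $L\not\equiv0$, $\lambda>0$ and $\varepsilon>0$. There are $\kappa,T,d_0$ such that on every $(p,q,L)$-homophilous instance with ratio $\lambda$ and $d\ge d_0$,*
$$\mathbb P(\hat\sigma_u=\sigma_u)\ge\operatorname{acc}(s^\star)-\varepsilon\qquad\text{for every node }u.$$

There is no bound on the strength, and $d_0$ does not depend on $n$. The next result shows that the guarantee is tight.

**Theorem 5.2.** *Fix any $L$ and $\lambda$. In the reference SBM, every estimator has expected accuracy at most $\operatorname{acc}(s^\star)+o(1)$ as $d\to\infty$, even after the best global sign flip.*

**Corollary 5.3 (Minimax accuracy).** *For $L\not\equiv0$ and fixed $\lambda$, uniformly in $n$,*
$$\lim_{d\to\infty}\ \sup_{\hat\sigma}\ \inf_{(p,q,L)\text{-homophilous}}\mathbb E[\text{accuracy of }\hat\sigma]=\operatorname{acc}(s^\star).$$

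**Corollary 5.4 (When the graph helps).** *If $L\not\equiv0$ and $L\not\equiv\infty$, then for every $\lambda>0$ the joint value $\operatorname{acc}(s^\star)$ strictly exceeds both single-source values of Sec. 4. If the node information is a fraction $\delta$ of revealed labels, the gain from the graph stays bounded away from zero as $\delta\to0$ if and only if $\lambda>1$.*

### 5.3 Bounded degree

**Theorem 5.5.** *There are constants $a>b>0$ and a reference score $L$ such that, for $p=a/n$, $q=b/n$ and all large $n$, the minimax accuracy is below the Bayes accuracy of the reference SBM by a positive constant.*

The difference has a simple cause. At large degree, additional homophily shifts the field $h_u$ toward the correct label, and any noise it adds is negligible next to that shift or the existing noise. At bounded degree it also changes the shape of the noise.

**Conclusion.** For two classes at large degree, the accuracy predicted by the SBM is exactly what homophily guarantees. We leave open the minimax value at bounded degree, the case of more classes, and the removal of the strength and degree conditions from Thm. 4.1.

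## A Proofs for the combined regime

We work along an arbitrary sequence of instances with $d\to\infty$. Nodes and weight vectors may vary along the sequence, so all estimates are uniform over them. We write $o_P(1)$ for convergence to zero in probability.

Let $\psi(a)=2a-a^2$. It is increasing on $[-1,1]$, satisfies $\psi(a)\le2a$, and has $\mathbb E\psi(\tanh H_s)=F(s)$.

### A.1 Proof of Theorem 5.1

By Lemma C.1, choose $\kappa$ and $T$ with $\operatorname{acc}(s_{T-1})\ge\operatorname{acc}(s^\star)-\varepsilon/2$. Put $m_0=F(0)>0$ and $m_{t+1}=F(s_t)$, so that $s_t=(1-\kappa)\lambda m_t$.

We prove the following by induction on $t$. For $x=x^{t,I}$ and all deterministic weights $\omega\ge0$ on $V(I)$ with $\max\omega=o(1)$ and total mass $|\omega|$,
$$\sum_w\omega_w\psi(\sigma_wx_w)\ge m_t|\omega|-(1+|\omega|)\,o_P(1).\tag{3}$$
For $t=0$, the terms $\psi(\sigma_wx_w)$ are independent and bounded, with means at least $m_0$. The sum has variance $O(|\omega|\max\omega)$, which gives (3).

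For the inductive step, take $u\in V_i$ and $x=x^{t,I\cup\{i\}}$. Let $\mathcal F$ be the data inside $V(I\cup\{i\})$, which determine $x$. Given $\mathcal F$, the variables $\ell_u,h_u$ for $u\in V_i$ are all independent.

**Step 1: the uniform part of the signal.** Apply (3) with $\omega=1/n$, whose mass is at least $1-\kappa/2-o(1)$. With probability tending to one,
$$\langle\sigma,x\rangle\ge\tfrac12\big((1-\kappa)m_t+\|x\|^2\big)\ge\sqrt{(1-\kappa)m_t}\,\|x\|.\tag{4}$$
In particular $\|x\|\ge\langle\sigma,x\rangle$ is bounded below.

**Step 2: the unknown part of the signal.** Apply (3) with $\omega_w=\Delta_{uw}$, and call its mass $R$. Since $\psi(a)\le 2a$, we get $\sum_w\Delta_{uw}\sigma_wx_w\ge m_tR/4-o_P(1)$. Together with (1) and (4), this gives
$$\mathbb E[\sigma_uh_u\mid\mathcal F]\ge\sqrt{s_t}+\frac{m_tR}4-o_P(1),\qquad \operatorname{Var}(h_u\mid\mathcal F)=1+O\Big(\frac{1+R}{\sqrt d}\Big).$$

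**Step 3: domination.** Pass to a subsequence on which $R$ is bounded or tends to infinity. In the first case the central limit theorem applies, since the summands of $h_u$ are $O(d^{-1/2})$. In the second case $\sigma_uh_u\to\infty$ in probability, by Chebyshev's inequality. In both cases, for every bounded nondecreasing $\varphi$,
$$\mathbb E\big[\varphi(\sigma_u\ell_u+\sqrt{s_t}\,\sigma_uh_u)\mid\mathcal F\big]\ge\mathbb E\varphi(H_{s_t})-o_P(1).\tag{5}$$

**Step 4: closing the induction.** Take $\varphi=\psi\circ\tanh$. The shortfall in (5) is bounded, so its expectation is $o(1)$, uniformly in $u$. Now sum against new weights $\omega$. Within each block, the conditional variance of the sum is $O(|\omega|\max\omega)$. Adding over the blocks proves (3) for $t+1$.

Finally, (5) with $t=T-1$ and $\varphi=\mathbf 1_{(0,\infty]}$ proves the theorem. ∎

### A.2 Proof of Theorem 5.2

Reveal the labels of $N$ independent uniform nodes, where $N$ is uniform on $\{0,\dots,N_0-1\}$ and $N_0=\lfloor\sqrt n\rfloor$. The pinning lemma [17] states that, given these labels and any other data, the posterior covariance of two uniform nodes has mean square at most $2\log2/N_0$.

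Fix a node $u$. It is unpinned with probability $1-o(1)$. Let $\mathcal D$ be all the data except $\ell_u$ and row $u$ of $A$. Let $m=\mathbb E[\sigma\mid\mathcal D]$ and $Q=\|m\|^2$. Let $m^+$ be the posterior mean given all the data.

**Step 1: one row is a Gaussian channel.** Let $\mathbb E_0$ make row $u$ i.i.d. Bernoulli$(r)$. Given $\sigma$, the true row has density $\Lambda=\prod_w(1+\beta\sigma_u\sigma_wY_{uw})$. Put $\tilde\Lambda=\prod_w(1+\beta\sigma_um_wY_{uw})$. Since $\mathbb E_0Y_{uw}^2=1/n$, the posterior average $\bar\Lambda$ of $\Lambda$ over the other labels satisfies
$$\mathbb E_0(\bar\Lambda-\tilde\Lambda)^2=\mathbb E\big[e^{\lambda\langle\sigma,\sigma'\rangle}-2e^{\lambda\langle\sigma,m\rangle}+e^{\lambda Q}\,\big|\,\mathcal D\big]+o(1),$$
where $\sigma,\sigma'$ are independent posterior samples. By pinning, both overlaps equal $Q+o_P(1)$. So the two laws of the row are close in total variation.

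Under $\tilde\Lambda$, half the log-likelihood ratio is $\sum_w\operatorname{atanh}(\beta m_wY_{uw})$, which is asymptotically $N(\sigma_u\lambda Q,\lambda Q)$. Hence, given $\mathcal D$, the variable $|m_u^+|$ is asymptotically distributed as $|\tanh H_{\lambda Q}|$.

**Step 2: one row barely affects the other nodes.** Let $f=\operatorname{sign}(m^+-m)$ off $u$. Under $\mathbb E_0$ and given $\mathcal D$, the vector $f$ is independent of the other labels. Also $\mathbb E_0\Lambda^2\le e^\lambda$. By Cauchy–Schwarz and pinning,
$$\mathbb E\langle m^+-m,f\rangle=\mathbb E\langle\sigma-m,f\rangle\le e^{\lambda/2}\big(\mathbb E_0\langle\sigma-m,f\rangle^2\big)^{1/2}=o(1).$$
Thus $Q^+:=\|m^+\|^2=Q+o_P(1)$.

**Step 3: self-consistency.** By exchangeability, $\mathbb E\big[(\lambda Q^+-s^\star)_+\big(Q^+-(m_u^+)^2\big)\big]=0$. Steps 1 and 2 turn this into
$$\mathbb E\big[(\lambda Q-s^\star)_+\big(Q-F(\lambda Q)\big)\big]=o(1).$$
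The second factor is positive whenever the first is. So $\lambda Q\le s^\star+o_P(1)$, and $\mathbb E|m_u^+|\le2\operatorname{acc}(s^\star)-1+o(1)$.

By pinning again, every estimator satisfies $\mathbb E|\langle\hat\sigma,\sigma\rangle|=\mathbb E|\langle\hat\sigma,m^+\rangle|+o(1)\le\mathbb E|m_u^+|+o(1)$. ∎

### A.3 Proofs of Corollaries 5.3 and 5.4

Cor. 5.3 combines the two theorems.

For Cor. 5.4, a Gaussian observation overturns any finite score with positive probability, so $\operatorname{acc}(s^\star)>\operatorname{acc}(0)$. Let $F_0$ and $s_0^\star$ correspond to $L\equiv0$. Strict conditional Jensen gives $F>F_0$. Hence $s^\star>s_0^\star$, and $\operatorname{acc}(s^\star)\ge\Phi(\sqrt{s^\star})>\Phi(\sqrt{s_0^\star})$.

For revealed labels, $F=\delta+(1-\delta)F_0$. So $s^\star\downarrow s_0^\star$ as $\delta\to0$, and $s_0^\star>0$ exactly when $\lambda>1$. ∎

### A.4 Proof of Theorem 5.5

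Let $L=\pm\log3$ with probabilities $0.9$ and $0.1$, so that $|\tanh L|=0.8$. For a large integer $k$, define $\theta$ by $k\operatorname{atanh}(0.8\theta)=\log3+\theta/10$. Take $a=\delta(1+\theta)$ and $b=\delta(1-\theta)$, with $\delta$ small in terms of $k$.

Model 1 is the reference SBM. In Model 2, each node is secretly marked with probability $1/2$, and cross-class pairs of marked nodes have $P_{uv}=0$. Model 2 is a mixture of homophilous instances, so it suffices to show that its Bayes accuracy is smaller.

**Reduction to small trees.** The component of a node converges to a subcritical Poisson tree. Revealing all labels and marks outside it affects the posterior only through absent edges, by factors $1+o(1)$. So the Bayes accuracy tends to
$$0.9+\sum_\tau\big(W_-(\tau)-W_+(\tau)\big)_+ .$$
Here $\tau$ ranges over rooted trees with scores, oriented so that the root's score is positive. The weight $W_y(\tau)$ is the probability of $\tau$ together with root label $y$.

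Trees with more than $k$ edges contribute $O(\delta^{k+1})$. A tree with $j\le k$ edges has $W_y=\delta^j(w_y+O(\delta))$, where
$$w_y\propto3^{y}\prod_c(1+\theta ym_c)\times\begin{cases}1&\text{in Model 1},\\(1+\rho_y)/2&\text{in Model 2}.\end{cases}$$
The product is over the root's children. The number $m_c\in[-1,1]$ is the mean label of $c$ under its subtree's weights, and equals $\pm0.8$ for a leaf. The factor $\rho_y\in[0,1]$ is the conditional weight of the event that no child is marked with label $-y$. Each leaf child multiplies it by at most $0.96$.

**Only one tree contributes.** Let $\Sigma=\sum_c\operatorname{atanh}(-\theta m_c)$. In this paragraph, asymptotics refer to $k\to\infty$.

If fewer than $k/10$ children are leaves, then $\Sigma\le(0.53+o(1))k\theta<\log3-\frac12\log2$. So $w_-<w_+$ in both models.

Otherwise $\rho_y=o(\theta)$. In that case $\Sigma\le\log3-\theta/2+o(\theta)$, and again $w_-<w_+$, unless $\tau$ is the star with $k$ negative leaves.

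For this star, $w_-/w_+=e^{\theta/5}$ in Model 1. Model 2 multiplies both weights by $1/2+o(\theta)$. So the positive coefficient of $\delta^k$ is multiplied by $1/2+o(1)$. ∎

## B Proofs for the graph-only regime

Now $\ell=0$, the row sums of $|M|$ are at most $\Gamma$, and $d/\log^2n\to\infty$. In particular, $\|M\|\le\Gamma$ and $\|M\|_F^2\le\Gamma n/\sqrt d$.

Fix $\kappa$ so small that $(1-\kappa)\lambda>1$ and the fixed point for $(1-\kappa)\lambda$ has accuracy within $\varepsilon/4$ of $\Phi(\sqrt{s^\star})$. Constants $C$ depend only on $(\lambda,\Gamma,\varepsilon)$. Put $c_\star=\Phi(\sqrt{s^\star})-1/2$, and assume $\varepsilon<c_\star/4$. We describe exact eigendecompositions and convex optimization. Every use has slack, so polynomial precision suffices.

A starting vector that merely correlates with $\sigma$ is not enough, since a strong sub-community can lock into the wrong sign. We need one that is correct on average at almost every node.

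### B.1 From seeds to optimal accuracy

Given $c\in(0,1/2]$, set $s_0=\lambda\kappa c^2/4$. By Lemma C.1, some $T\le C\log(1/c)$ gives $\Phi(\sqrt{s_{T-1}})\ge\Phi(\sqrt{s^\star})-\varepsilon/2$.

Assign nodes to blocks independently and uniformly. For each $I$ with $|I|=T$, choose disjoint random sets $U_1,U_2,U_3\subseteq V(I)$. Do this so that, unconditionally, nodes join them independently with probabilities $1-\kappa$, $\kappa/4$ and $\kappa/4$.

A *$(c,\eta)$-seed* for $I$ is a vector $y\in\{\pm1\}^{U_3}$, extended by zero, that depends on $A$ only through the edges inside $V(I)$. It may depend on $\sigma$ and $P$. We require its entries to be independent given some $\sigma$-field $\mathcal G$ containing the node sets, with
$$\mathbb E[\sigma_wy_w\mid\mathcal G]\ge c-e_w\quad(w\in U_3),\qquad e\ge0,\quad\mathbb E\langle1,e\rangle\le\eta.$$

**Lemma B.1.** *There is $\nu=\nu(\lambda,\Gamma,\varepsilon)$ with the following property. Run (2) with each $x^{0,I}$ a $(c,c^\nu)$-seed. With probability at least $1-\varepsilon-o(1)$, the output has accuracy at least $\Phi(\sqrt{s^\star})-\varepsilon$, and $\sigma_u(M\hat\sigma)_u\ge c_\star$ for all but $\varepsilon n$ nodes.*

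*Proof.* Let $e^0$ be the sum of the seeds' error vectors, and let $e^{t+1}=2c_0^{-1/2}|M|e^t$ for a small constant $c_0=c_0(\lambda)$. We claim that $x=x^{t,I}$ satisfies $\|x\|^2\ge c_0s_t$ with probability tending to one, and that for every $u$,
$$\sigma_u(Mx)_u\ge\sqrt{s_t}\,\|x\|-(|M|e^t)_u-o_P(1).\tag{6}$$
For $t=0$ this follows from conditional independence and $\|y\|^2\to\kappa/4$.

Assume the claim for $t$, and let $x'$ be the next vector. As in App. A.1, $h_u$ is conditionally asymptotically Gaussian with variance one. The map $\psi\circ\tanh$ is increasing and $4$-Lipschitz, so
$$\mathbb E[\psi(\sigma_ux_u')\mid\mathcal F]\ge F(s_t)-2e_u^{t+1}-o_P(1).$$
Sum this against the weights $\beta/n$ and $\Delta_{vu}$, as in Steps 1, 2 and 4 of App. A.1. This gives (6) for $t+1$ at node $v$.

Shifting a centered Gaussian can only increase the mean of $\tanh^2$. So $\mathbb E[x_u'^2\mid\mathcal F]\ge\mathbb E\tanh^2(\sqrt{s_t}Z)-o_P(1)$. The main term is at least a constant times $s_t$, and $s_{t+1}\le\lambda s_t$. This gives the norm bound.

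At the last step, $\mathbb E[\sigma_u\hat\sigma_u\mid\mathcal F]\ge2c_\star-\varepsilon-Ce_u^T-o_P(1)$. Moreover, $\mathbb E\langle1,e^T\rangle\le C^T2^Bc^\nu\le c^{\nu-C}$. Take $\nu$ large, sum against the weights $1/n$ and $|M_{vu}|$, and apply Markov's inequality. ∎

### B.2 A small subspace containing an aligned vector

Let $\rho=1-\kappa$ and $b=\sqrt\rho\,\beta>1$. Fix $\zeta\in(0,1/2)$ with $\theta:=(2+2\zeta)/(b+1/b)<1$. Let $\bar Y$ be $\rho^{-1/2}Y$ restricted to $U_1\times U_1$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalues outside $[-2-\zeta,2+\zeta]$, and let $\Pi$ be the projection onto $\mathcal U$.

By Lemma C.2(a), the centered part of $\bar Y$ has norm at most $2+o_P(1)$. Weyl's inequality and the bound on $\|M\|_F$ then give $\dim\mathcal U=O(n/\sqrt d)$ with probability tending to one.

**Lemma B.2.** *For every $\alpha>0$ and large $t_0$, there is a constant $t_1$ such that each instance admits $t\in[t_0,t_1]$, independent of $I$ and $B$, with the following property. Put $S=2e^{2\alpha t}$. There is $z\in\mathcal U$, determined by $\bar Y$, $\sigma$ and $P$, such that with probability tending to one*
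$$\|z\|^2\le S,\qquad\big\|(\beta-\sigma\circ Mz)_+\big\|\le C\theta^t,$$
*where $\circ$ is the entrywise product. Moreover, for each $\tau>0$ there is a constant $D$ such that $\langle1,(z^2-D^2)_+\rangle\le\tau^2$ with probability at least $1-\tau-o(1)$.*

*Proof.* **Step 1: counting walks.** For fixed $t\geq 1$, let $x=\bar Y^t\sigma$. Then $\sigma_ux_u$ is a sum over walks from $u$ of products of the variables $\tilde Y_{vw}=\sigma_v\sigma_wY_{vw}$. By (1) and $\beta>1$,
$$\mathbb E\tilde Y_{vw}=|M_{vw}|,\qquad \mathbb E\tilde Y_{vw}^2=\frac1n+O\Big(\frac{|M_{vw}|}{\sqrt d}\Big),\qquad\mathbb E\tilde Y_{vw}^k=O\Big(\frac{|M_{vw}|}{\sqrt d}\Big)\quad(k\ge3).$$

Group the walks by shape. Summing along a spanning tree shows that every connected rooted shape contributes $O(1)$. A shape contributes $o(1)$ if it has a cycle or an edge used at least three times.

Each remaining shape is a path of $j$ single edges with doubled trees attached. Their number $c_{t,j}$ is the number of nonnegative $\pm1$ lattice paths from $0$ to $j$ in $t$ steps. Averaging also over $U_1$,
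$$\mathbb E\,\sigma_ux_u=\rho\sum_jc_{t,j}\,\rho^{j/2}(|M|^j1)_u+o(1)\ge-o(1).\tag{7}$$
The spanning-tree bound also gives $\mathbb Ex_u^4=O(1)$. Since vertex-disjoint walks are independent, it gives $\sum_v|\operatorname{Cov}(x_u,x_v)|=O(1)$ as well.

Let $\mu_t=\mathbb E\langle\sigma,x\rangle$. The covariance bound and (7) imply
$$\big\|(\beta\mu_t-\sigma\circ Mx)_+\big\|=o_P(1),\qquad\|x\|^2=\langle\sigma,\bar Y^{2t}\sigma\rangle=\mu_{2t}+o_P(1).$$

**Step 2: choosing $t$.** We use $\beta^j-o(1)\le(|M|^j1)_u\le\Gamma^j$ and the identity
$$(b+1/b)^t=\sum_jc_{t,j}\,\frac{b^{j+1}-b^{-j-1}}{b-1/b}.$$
They give $(b+1/b)^t/C\le\mu_t\le(3\Gamma)^t$. So $t^{-1}\log\mu_t$ is bounded, and it cannot increase by more than $\alpha$ at every doubling. Hence some $t=2^jt_0$, with $j$ bounded, has $\mu_{2t}\le e^{2\alpha t}\mu_t^2$. This choice depends only on the law of $\bar Y$, which is the same for all $I$ and $B$.

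**Step 3: moving into $\mathcal U$.** Let $f$ be continuous with $0\le f(a)/a^t\le1$, equal to zero for $|a|\le2+\zeta$ and to $a^t$ for $|a|\ge2+2\zeta$. Set $z=f(\bar Y)\sigma/\mu_t\in\mathcal U$. Then $\|z\|\le\|x\|/\mu_t$ and $\|z-x/\mu_t\|\le C\theta^t$. This proves the first two claims.

Finally, $\|\bar Y\|\le3+2\Gamma$ with probability tending to one. Approximating $f$ by a polynomial gives a vector $z^\circ$ with bounded fourth moments and $\|z-z^\circ\|\le\tau/2$. Now use the entrywise bound $(z^2-D^2)_+\le2(z-z^\circ)^2+(z^\circ)^4/D^2$ and Markov's inequality. ∎

### B.3 From the subspace to a bounded list

The subspace is too large to search. We delete a small fraction of the node pairs until only boundedly many of its directions matter. Deleting pairs preserves the signs in (1).

**Lemma B.3.** *Let $t$ be as in Lemma B.2, and let $\eta=\theta^t$. In polynomial time one can compute a list of bounded length that contains a $(1/(CS),C\eta)$-seed for $I$.*

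*Proof.* Choose constants in the following order.

1. Choose $\tau\le\eta$ with $(\Gamma+1+2\Gamma^4\sqrt S)\tau\le\eta^2$.
2. Take $D$ from Lemma B.2, and let $N=\lceil\Gamma^4D^2/\eta^2\rceil+1$.
3. Choose $\delta$ with $10N\Gamma^2\sqrt S\,\delta\le\eta$.
4. Take $R$ sufficiently large.

Define
$$\mathcal X=\Big\{X\succeq0:\ X=\Pi X\Pi,\ \operatorname{tr}X\le Sn,\ \sum_u(X_{uu}-D^2)_+\le\tau^2n\Big\},\qquad\mathcal K=\{w:ww^\top\in\mathcal X\}.$$
The set $\mathcal K$ is convex and symmetric. It contains $z$ except with probability $\eta+o(1)$.

**The procedure.** Initially all pairs in $U_2\times U_1$ and $U_3\times U_2$ are available. At the start of a round, let $M_1$ and $M_2$ be $M$ restricted to the available pairs of these two sets. Put $G=M_2M_1$. Each of $N$ rounds does the following.

1. *Sample.* Draw disjoint random sets of available pairs, each containing a pair with probability $\delta$. Take four from $U_2\times U_1$ and three from $U_3\times U_2$. Restrict $Y/\delta$ to each set to obtain *samples* of $M_1$ and $M_2$. Make these pairs unavailable.
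2. *Optimize.* Form $\hat H$ by substituting four distinct samples into $\Pi M_1^\top M_2^\top M_2M_1\Pi$ and symmetrizing. Let $X$ maximize
$$\operatorname{tr}(\hat HX)/n-R\|X\|_F^2/n^2\quad\text{over }\mathcal X.\tag{8}$$
3. *List.* Find a bounded set of points $z'\in\mathcal K$ such that each point of $\mathcal K$ differs from one of them by a vector $w$ with $w^\top Xw\le\eta^2n^2/R$. Convert each $z'$ into a candidate seed, as in Step 4 below.
4. *Prune.* Form $\hat K$ by substituting the other three samples into $K=M_2M_1XM_1^\top$. Make every pair with $|\hat K_{uv}|>\tau$ unavailable.

The list can be computed because $X$ has boundedly many eigenvalues above $\eta^2n/(8RS)$. Partition the projection of $\mathcal K$ onto their eigenspace into small boxes, and solve one convex feasibility problem per box.

**Step 1: the samples are accurate.** Condition on the past and on the sampled sets. The samples are then independent. Lemma C.2(a), applied first to the random sets and then to the edges, shows that their means are within $o_P(1)$ of $M_1$ or $M_2$ in norm, and that their norms are bounded by a constant depending on $\delta$.

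Replacing one sample at a time with Lemma C.2(b) gives $\|\hat H-\Pi G^\top G\Pi\|=o_P(1)$. Since $0\in\mathcal X$, the maximizer satisfies $\|X\|_F^2\le2\Gamma^4Sn^2/R$ with probability tending to one.

Write $|Q|_M=\frac1n\sum_{u,v}|M_{uv}||Q_{uv}|$. We claim that, for large $R$,
$$|\hat K-K|_M\le\tau\tag{9}$$
in all rounds, except with probability $\eta+o(1)$.

Cauchy–Schwarz gives $|Q_1XQ_2^\top|_M\le\Gamma S\|Q_1\Pi\|\|Q_2\Pi\|$. So the errors in the sample means are negligible. By Lemma C.2(b), so is the noise of the middle sample, once the outer samples have been replaced by their means.

Each of those two replacements produces an error of the form $QW^\top$ or its transpose, where $W$ is a centered sample independent of $Q$. Here $\|Q\|_F\le C_\delta\|X\|_F$, and $|Q_{uw}|\le a_ub_w$ for vectors $a,b$ of bounded norm. By (1), the conditional standard deviation of entry $(u,v)$ is at most
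$$C_\delta\Big(\frac1n\sum_wQ_{uw}^2\Big)^{1/2}+C_\delta\, d^{-1/4}a_u\Big(\sum_w|M_{vw}|b_w^2\Big)^{1/2}.$$
Summing against $|M_{uv}|/n$ gives $C_\delta\|X\|_F/n+o(1)$. This is arbitrarily small for large $R$, so Markov's inequality gives (9).

Each round prunes at most $\|\hat K\|_F^2/\tau^2\le C_\delta\|X\|_F^2/\tau^2$ pairs. For large $R$, at most $2\eta n^2$ pairs are ever sampled or pruned.

**Step 2: some round has small value.** We have $\operatorname{tr}(G^\top GX)=\sum_{u,v}(M_2)_{uv}K_{uv}$. By (9), the pairs with $|\hat K_{uv}|\le\tau$ contribute at most $(\Gamma+1)\tau n$.

For the other pairs, let $\xi_w=\sqrt{X_{ww}}$, so that $|K_{uv}|\le(|M|^2\xi)_u(|M|\xi)_v$. Split $\xi$ into $\min(\xi,D)$ and a remainder of norm at most $\tau$. These pairs then contribute at most
$$\Gamma^3D^2\sum_{\text{pruned}}|(M_2)_{uv}|+2\Gamma^4\sqrt S\,\tau n.$$

So a round with $\operatorname{tr}(G^\top GX)>2\eta^2n$ removes mass at least $\eta^2n/(\Gamma^3D^2)$ from $|M_2|$. The total mass is at most $\Gamma n$. Hence some round has $\operatorname{tr}(G^\top GX)\le2\eta^2n$. Consider the first such round.

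**Step 3: its list approximates $z$.** First-order optimality in (8) gives, for all $w\in\mathcal K$,
$$\|Gw\|^2\le2\eta^2+2R\,w^\top Xw/n^2+o_P(1).$$
Apply this to $w=(z-z')/2$, where $z'$ is the list point assigned to $z$. We obtain $\|G(z-z')\|\le4\eta+o_P(1)$.

**Step 4: rounding.** Let $Y_1,Y_2$ be $Y$ restricted to the pairs that remain available at the listing stage of this round. These pairs have not been examined. Set $g=Y_1z'$ and $h=Y_2g$. Draw independent signs $y_u$, for $u\in U_3$, with means $\operatorname{clip}(h_u/J)$. Here clip truncates to $[-1,1]$, and $J$ is a large constant multiple of $S$.

Let $\mathcal G$ contain everything examined before $Y_2$, and put $\bar h=\mathbb E[h\mid\mathcal G]$. Sampling changes $M_1$ and $M_2$ by at most $4\delta\Gamma+o_P(1)$ in norm per round. By the choice of $\delta$, Step 3 and Lemma C.2(b),
$$\|\bar h-M_2Mz\|\le C\eta+o_P(1).$$

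Now $\sigma\circ M_2Mz=|M_2|(\sigma\circ Mz)$. Every available entry of $|M_2|$ is at least $\beta/n$, and at most $2\eta n^2$ pairs are missing. So Lemma B.2 gives $\sigma_u\bar h_u\ge\kappa/4-e_u'$ on $U_3$, where $e'\geq 0$ and $\langle1,e'\rangle\le C\eta$.

By Lemma C.2(a), $\|g\|^2\le(\Gamma+3)^2S$. By (1), $\operatorname{Var}(h_u\mid\mathcal G)\le\|g\|^2+e_u''$, where $e''=|M|g^2/\sqrt d$ has average $o(1)$.

Use monotonicity to lower the mean of $\sigma_uh_u$ to $\kappa/4-e_u'$, and then apply $\operatorname{clip}(a)\ge a-a_+^2/4$. This yields
$$\mathbb E[\sigma_uy_u\mid\mathcal G]\ge\frac{\kappa/4-e_u'}J-\frac{1+\|g\|^2+e_u''}{4J^2}\ge\frac\kappa{8J}-e_u'-e_u''.$$
The exceptional events have total probability at most $2\eta+o(1)$. On them, take the error vector to be $2$. ∎

### B.4 Proof of Theorem 4.1

**A list of labelings.** Choose $\alpha$ with $\theta e^{2\alpha\nu}<1$. Then choose $t_0$ so that $C\theta^t\le(CS)^{-\nu}$ for all $t\ge t_0$. For every $t\in[t_0,t_1]$, run (2) from every combination of candidate seeds, one for each $I$. This produces a bounded list of labelings $\hat\sigma^j$. By Lemmas B.1–B.3, with probability at least $1-\varepsilon-o(1)$ one of them is *good*, meaning that it satisfies both conclusions of Lemma B.1.

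**Holding out pairs.** Fix a polynomial $\pi$, of degree $k$, such that $|\pi|\le1$ on $[-\Gamma,\Gamma]$ and $|\pi(a)-\operatorname{sign}a|\le\varepsilon$ for $c_\star/2\le|a|\le\Gamma$.

Before building the list, hold out each pair with a small probability $\kappa'$, and replace its entry by an independent Bernoulli$(r)$ variable. The resulting instance is homophilous, with mean matrix $(1-\kappa')M$ and the same $d$. Build the list from this instance. By continuity of $s^\star$, the loss in accuracy is at most $\varepsilon$.

Orient the held-out pairs at random and divide them at random into $k+1$ sets. Rescaling gives samples $\hat Y_0,\dots,\hat Y_k$ of $M$. Given these choices and the list, the samples have independent entries. By Lemma C.2(a), applied to each triangle of the matrix, their means are within $o_P(1)$ of $M$ in norm.

**Selection.** For each $j$, form a vector $\hat f^j$ by evaluating $\pi$ entrywise, with each monomial $a^l$ replaced by $\prod_{i=1}^l(\hat Y_i\hat\sigma^j)_u$. Its entries are conditionally independent with bounded variances. Its conditional mean is within $o_P(1)$ in norm of $f^j=\pi(M\hat\sigma^j)\in[-1,1]^n$. Since $\|M\|_F^2=o(n)$, second-moment bounds give
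$$\langle\hat f^j,\hat Y_0\hat f^j\rangle=\langle f^j,Mf^j\rangle+o_P(1),\qquad\langle\hat f^j,\hat\sigma^i\rangle=\langle f^j,\hat\sigma^i\rangle+o_P(1).$$
Let $j^\star$ maximize the first statistic. Output the $\hat\sigma^i$ that maximizes $|\langle\hat f^{j^\star},\hat\sigma^i\rangle|$.

For every $f\in[-1,1]^n$, (1) gives
$$\langle\sigma,M\sigma\rangle-\langle f,Mf\rangle=\frac1n\sum_{u,v}|M_{uv}|(1-\sigma_uf_u\sigma_vf_v)\ge\beta\big(1-\langle\sigma,f\rangle^2\big)-o(1).$$
For a good labeling, $\langle\sigma,f^j\rangle\ge1-3\varepsilon$, so the left side is at most $6\Gamma\varepsilon$. Therefore $|\langle\sigma,f^{j^\star}\rangle|\ge1-6\Gamma\varepsilon-o_P(1)$.

So $f^{j^\star}$ is within $6\Gamma\varepsilon+o_P(1)$ of $\sigma$ or $-\sigma$ in average absolute value. Up to sign, the output is then within $O(\Gamma\varepsilon)$ of the best accuracy in the list. Rescaling $\varepsilon$ completes the proof. ∎

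## C Lemmas

**Lemma C.1.** *The function $F$ is continuous and nondecreasing, and $F(s)/s$ is strictly decreasing. If $L\equiv0$, then $F(s)/s\uparrow1$ as $s\downarrow0$.*

*Consequently, $s=\lambda F(s)$ has a positive solution exactly when $L\not\equiv0$ or $\lambda>1$. This solution is unique and continuous in $\lambda$. The iteration $s\mapsto\lambda F(s)$ converges to it from any $s_0>0$, and reaches any fixed neighborhood of it in $O(1+\log_+(1/s_0))$ steps.*

*Proof.* Gaussian integration by parts and the symmetry of $H_s$ give $F'(s)=\mathbb E\operatorname{sech}^4H_s$. A change of measure then gives
$$F'(s)=e^{-s/2}\,\mathbb E\big[\operatorname{sech}(L)\operatorname{sech}^3(|L|+\sqrt sZ)\big]\le e^{-s/2}\,\mathbb E\operatorname{sech}^3(\sqrt sZ)=F_0'(s).$$
The inequality holds because shifting a centered Gaussian stochastically increases its absolute value.

The function $F_0'$ is strictly decreasing, with $F_0'(0)=1$ and $F_0(0)=0$. Conditional Jensen gives $F_0\le F$. Hence $sF'(s)\le sF_0'(s)<F_0(s)\le F(s)$. The remaining claims follow by monotone iteration: away from the fixed point and below it, each step multiplies $s$ by a constant larger than one. ∎

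**Lemma C.2.** *Assume the setting of App. B. Let $W$ have independent centered entries of size $O(d^{-1/2})$, and dimensions at most $n$.*

*(a) If the variances in each row and column sum to at most $v+o(1)$, then $\|W\|\le2\sqrt v+o_P(1)$. The same holds for symmetric $W$ with independent entries above the diagonal.*

*(b) Suppose $\operatorname{Var}W_{uv}=O(1/n+|M_{uv}|/\sqrt d)$. If $Q_1,Q_2$ are fixed matrices with $\|Q_i\|=O(1)$ and $\|Q_i\|_F^2=O(n/\sqrt d)$, then $\|Q_1WQ_2\|=o_P(1)$.*

*Proof.* Part (a) is the norm bound of [18, Sec. 4] for independent centered entries of size $o(1/\sqrt{\log n})$, applied to $W$ or its symmetric dilation.

For (b), $Q_1WQ_2$ is a sum of independent rank-one matrices of norm $O(d^{-1/2})$. One of its two matrix variances is at most
$$\|Q_1\|^2\max_u\sum_v\operatorname{Var}(W_{uv})\,(Q_2Q_2^\top)_{vv}=O\Big(\frac{\|Q_2\|_F^2}n+\frac{\Gamma\|Q_2\|^2}{\sqrt d}\Big)=O(d^{-1/2}),$$
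and the other is bounded in the same way. The matrix Bernstein inequality [19] bounds the expected norm by $O\big(d^{-1/4}\sqrt{\log n}+d^{-1/2}\log n\big)=o(1)$. ∎
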